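# The Optimal Budget Overhead of Online Similarity Caching for LLM Inference without Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract**—A similarity cache saves large language model (LLM) calls by answering a prompt with the stored output of a nearby prompt. We determine how much extra call budget an online cache needs to match a clairvoyant one. Requests form an arbitrary sequence, fixed in advance, in any bounded metric space. The error of a reuse is the distance between the two prompts, and an output enters the cache only when its prompt is requested and sent to the LLM. The clairvoyant benchmark stores $K$ outputs and makes one call per $M$ requests, with bounded bursts. Our randomized algorithm also stores $K$ outputs, together with the embeddings of recent prompts. Its expected error is within a constant factor of the benchmark's, plus an arbitrarily small amount per request, and its call rate is larger by a factor of $O(\log M\cdot\log\log(2+\min\{K,M\}))$. This overhead is independent of the horizon and the dimension. We prove that it is optimal even on the real line, for large $M$ and benchmark bursts of at least $10K$ calls. When calls are priced instead of budgeted, the optimal randomized competitive ratio over $T$ requests, starting from an empty cache of size $K\le\sqrt T$, is $\Theta\big(\log T\cdot\log(1+\frac{\log(K+1)}{\log\log T})\big)$.

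**Index Terms**—Competitive analysis, large language models, online algorithms, resource control, similarity caching

## 1 Introduction

An edge server can often afford to run an LLM on only a fraction of its prompts. A similarity cache answers the others by reusing earlier outputs. Wang, Perazzone, Liu, and Chan [1] formulated the resulting control problem: minimize the embedding distance between requested and reused prompts under a time-averaged resource budget. In their model, the cache changes only through LLM responses to arriving requests. Their algorithm also keeps its accumulated budget violation bounded for all time.

The optimality guarantee in [1] assumes independent requests, uniform on a $d$-dimensional cube, and compares with a static cache. It contains a term of order $(\log K/K)^{1/d}$, an expression that exceeds $0.99$ at the values $K=100$ and $d=384$ used there. Real prompts are clustered, and their topics drift. This leads to our question:

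*How much budget does an online server need to perform as well as one that knows all future prompts?*

For exact caching, this is a question about paging. Similarity caching adds two difficulties. First, there are no given pages, so groups of related prompts must be discovered at unknown distance scales. Second, an eviction cannot be undone with one call. A well-placed prompt may not be requested again soon, and replacing it can take many calls.

We settle the question up to constant factors, for request sequences fixed in advance in a bounded metric space. Let the benchmark have $k\le K$ entries and make one call per $M$ requests, with bounded bursts. For $2\le\alpha\le M$, define

$$
\kappa:=\min\Big\{\frac{K}{K-k+1},\,M\Big\},\qquad
\beta:=\ln M\cdot\ln\Big(1+\frac{\ln(1+\kappa)}{\ln\alpha}\Big). \tag{1}
$$

We make three contributions.

1) We give an online algorithm that stores at most $K$ outputs and has call rate $O(\beta/M)$. Its expected error is $O(\alpha)$ times the benchmark's, plus an arbitrarily small amount per request. The budget bound holds on every time interval and every sample path (Theorems 1 and 3).
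2) We prove that call rate $\Omega(\beta/M)$ is necessary for error ratio $\alpha$, when $M$ is large, $k\ge K/2$, and the benchmark may have bursts of $10K$ calls (Theorem 4). This determines the trade-off among error, budget, and cache size in that range.
3) We determine the randomized competitive ratio in the priced model of Neglia, Garetto, and Leonardi [2], for metric approximation costs, empty initial caches, and $K\le\sqrt T$ (Corollary 2). For $K=T^{\Omega(1)}$ in this range, it is $\Theta(\log T\log\log T)$.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 analyzes it, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

Chierichetti, Kumar, and Vassilvitskii [3] introduced competitive analysis for similarity caching, mainly with hits defined by a distance threshold. They showed that an online algorithm then needs a larger cache or threshold. Neglia et al. [2] consider general approximation costs, a fixed retrieval price, and insertions triggered by requests. They identify their problem as a $k$-server problem with excursions [4]. The competitive bounds they collect cover catalogs of $K+1$ objects and uniform approximation costs, and they point out how little is known for general metrics.

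For LLM serving, Wang et al. [1] enforce a budget by Lyapunov optimization [5]. Atalar et al. [6] bound regret against a fixed cache under stochastic arrivals, and allow earlier queries to be fetched at a switching cost. Sun, Cao, and Lam [7] obtain competitive ratio 3 under a workload assumption: in each epoch where the optimum keeps its cache fixed, it must incur at least half of the algorithm's miss cost. We make no assumption of this kind.

Our problem combines features of paging, whose randomized ratio is $\Theta(\log K)$ [8], and online facility location, whose ratio is $\Theta(\log T/\log\log T)$ [9], [10]. Blum, Burch, and Kalai [11] give separate guarantees for penalties and fetches in paging. Consistent clustering limits the number of center changes [12]. Buchbinder, Levin, and Yang [13] make that number competitive, using $O(k)$ centers and losing a factor that depends on the number of candidate centers and the aspect ratio. Coester, Huang, and Mitzenmacher [14] charge for the distance that centers move. These three clustering models allow a center to be opened away from the current request.

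To our knowledge, no earlier result bounds the error of a budgeted similarity cache against a changing clairvoyant cache in general metric spaces.

## 3 System Model

### 3.1 Motivation

Two informal observations explain the form of (1).

**An Eviction Can Cost Many Calls.** Suppose an entry at a point $c$ is evicted. Requests then approach $c$ through distances $m^{-1},m^{-2},\ldots$, with each distance repeated $m$ times more often than the last. A server that still holds $c$ needs no calls. A server that lost $c$ must call at nearly every scale, or incur about $m$ times more error. About $\log_m M$ scales fit into $M$ requests.

**Eviction Risk Should Be Concentrated.** Suppose entries receive permanent random priorities, and class $j$ contains a $2^{-j}$ fraction of them. A sequence fixed in advance places only that fraction of its error on class $j$, in expectation. The class can therefore tolerate $m=2^{j/2}$, and replacing one of its entries takes about $(\log M)/j$ calls. Replacing one entry in each of $\log K$ classes takes about $\log M\log\log K$ calls.

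### 3.2 System Model

Requests $p_1,\ldots,p_T$ are points of a metric space $(\mathcal X,\rho)$. The sequence is fixed before the server makes any random choice. The cache starts empty. At time $t$, the server does one of the following.

- It calls the LLM ($\mathbb 1_t=1$), incurs no error, and may store $p_t$ with its output.
- It returns the output of a cached prompt $y$ ($\mathbb 1_t=0$) and incurs error $\rho(p_t,y)$.

Entries may be discarded at any time, and there is no other way to insert one. The cache size limits the number of stored outputs. The server may remember past embeddings, but it cannot answer a request from an embedding alone.

### 3.3 Problem Formulation

A schedule is *$(\varepsilon,\sigma)$-feasible* if

$$
\sum_{t\in I}\mathbb 1_t\le\varepsilon|I|+\sigma\quad\text{for every time interval }I. \tag{2}
$$

Equivalently, the virtual queue $Q_{t+1}=\max\{0,Q_t+\mathbb 1_t-\varepsilon\}$, with $Q_1=0$, never exceeds $\sigma$. This is the type of guarantee proved in [1, Theorem 1].

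Fix integers $M\ge2$ and $1\le k\le K$. Our benchmark knows the whole sequence and solves

$$
\textbf{P1:}\quad \mathrm{OPT}:=\min\big\{\text{total error of a }(1/M,\sigma)\text{-feasible schedule with cache size }k\big\}.
$$

We write $\mathrm{Err}$ and $\mathrm{Calls}$ for the totals of an online algorithm with cache size $K$. Throughout, $2\le\alpha\le M$, and $\kappa,\beta$ are given by (1). All constants hidden in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

**Challenges.** When $k=K$, a single redundant entry can force evictions that the benchmark never makes. The benchmark's error may also change by orders of magnitude over time, so no fixed distance scale is appropriate.

## 4 Online Algorithm

The core of the algorithm is a routine $\mathrm{Serve}(\theta)$. The parameter $\theta>0$ is the amount of error that the routine treats as equivalent to one benchmark call. An outer controller adjusts $\theta$ and enforces the budget.

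### 4.1 Main Concepts

#### 4.1.1 Certified Balls

Set $\lambda:=100$ and $\Lambda:=4\lambda^2$. A *ball* is a pair $(x,r)$ with $x\in\mathcal X$ and $r>0$. Two balls $(x,r)$ and $(x',r')$ *conflict* if

$$
\rho(x,x')\le\lambda\big(\max\{r,r'\}+2\min\{r,r'\}\big).
$$

Otherwise they are *separated*, which implies $\rho(x,x')>\lambda(r+r')$.

A *certificate* for $(x,r)$ is a set of at least $\theta/r$ time steps whose requests lie within distance $r$ of $x$.

The routine maintains a set of *labels*, which play the role of pages. Each label holds a ball with a fixed certificate and owns at most one cache entry.

#### 4.1.2 Random Priorities

For $z\ge0$, define

$$
h(z):=2+\frac{\ln M}{\ln\alpha+z/2},\qquad \psi(z):=\frac{\theta}{\beta}\int_0^z h(y)\,dy. \tag{3}
$$

When a label $\ell$ is created, it draws an independent *priority* $\xi_\ell$, exponentially distributed with mean 1. It keeps this priority for its lifetime. We set

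$$
X_\ell:=\psi(\xi_\ell),\qquad m_\ell:=\lceil\alpha e^{\xi_\ell/2}\rceil .
$$

A label with large $\xi_\ell$ is evicted more readily and refilled with fewer calls. Note that $\mathbb E[m_\ell]\le2\alpha+1$.

### 4.2 Key Steps

#### 4.2.1 Overall Procedure

Time is divided into alternating *growth* and *paging* stages. Ties are broken by fixed rules.

> **Algorithm 1: $\mathrm{Serve}(\theta)$**
>
> Begin a growth stage with no labels and an empty cache. For each request $p_t$:
>
> 1. Update the labels and find the label $\ell_t$ of the request (Section 4.2.2).
> 2. If this request ends the stage (Section 4.2.3), call the LLM without caching the output, begin the next stage, and skip steps 3 and 4.
> 3. In a paging stage, recompute the suspended labels and discard their entries.
> 4. Route the request to $\ell_t$, or to its backup if $\ell_t$ is suspended. The receiving label serves it (Section 4.2.4).

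#### 4.2.2 Label Update

Let $r_t$ be the smallest $r$ such that $(p_t,r)$ has a certificate among the steps of the current stage up to and including $t$.

If some label holds a ball $(x,r)$ with $\rho(p_t,x)+r\le\Lambda r_t$, nothing changes. Otherwise the request *triggers* an update. If $(p_t,r_t)$ conflicts with the ball of a label, it replaces that ball. Appendix A shows that there is at most one such label. If there is none, a new label is created with the ball $(p_t,r_t)$.

After this step, $\ell_t$ is the label whose center is nearest to $p_t$.

#### 4.2.3 Stages and Eviction

No label is suspended in a growth stage. The stage ends with the request that raises the number of labels to $K+1$.

In the paging stage that follows, these $K+1$ labels are called *old*. Let $x_\ell$ be the center of old label $\ell$ when the stage begins. Let $\delta_\ell$ be the distance from $x_\ell$ to the nearest other such center. Properly color a minimum spanning tree of these centers with colors 1 and 2. By the cut property, $\ell$ has a tree neighbor at distance $\delta_\ell$. This neighbor is the *backup* of $\ell$, and it has the other color.

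The *weight* $w_\ell$ of an old label is $\delta_\ell$ times the number of requests of this stage that have had label $\ell$, including the current request. An old label is *light* if $w_\ell\le10\lambda\theta$.

Let $n_t\ge1$ be the current number of labels minus $K$. The *active color* is the smallest color with at least $n_t$ light labels. The $n_t$ old labels of that color with the largest values of $X_\ell-w_\ell$ are *suspended*. Exactly $K$ labels remain unsuspended, so the cache capacity is respected.

The paging stage ends with the first request at which no color is active. An old label $\ell$ is then *renewable* if the stage contains a request $x$ such that $\rho(x,x_\ell)\le\delta_\ell/8$ and the ball $(x,\delta_\ell/(5\lambda))$ has a certificate within the stage. Renewable labels receive these balls and enter the next growth stage, except that one is dropped if there are $K+1$ of them. All other labels and their entries are deleted.

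The labels, balls, stages, weights, and active colors depend only on the requests. They do not depend on any random choice.

#### 4.2.4 Cache Update

The *medoid cost* of a list of requests is the minimum of $\sum_p\rho(p,z)$ over the points $z$ in the list.

Each label divides the requests routed to it into *blocks*. A request starts a new block in any of three cases:

- It is the first request routed to the label since its creation or its latest suspension.
- The current block already has $M$ requests.
- Adding it would make the medoid cost of the block exceed $\theta$.

A block of label $\ell$ consists of rounds $j=0,1,\ldots$, where round $j$ comprises the next $m_\ell^{\,j}$ requests. The last round may be cut short. At the start of round $j$, the label draws a uniform position in $\{1,\ldots,m_\ell^{\,j}\}$. The request at that position, if it arrives, is sent to the LLM and replaces the label's entry. Every other request is answered from that entry. In particular, each block starts with a call.

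#### 4.2.5 Budget Control

Let $D$ bound the diameter of $\mathcal X$, and choose a tolerance $\eta\in(0,D]$. Set

$$
Y:=\lceil\log_2(D/\eta)\rceil,\qquad\theta_{\min}:=\eta M,\qquad\theta_{\max}:=2^Y\theta_{\min}.
$$

Let $C_0\ge1$ be the absolute constant in Theorem 2, which concerns Algorithm 1 alone.

> **Algorithm 2: Budgeted caching**
>
> Set $\theta\leftarrow\theta_{\min}$. Divide time into *frames* of $\sigma M$ requests. Serve each frame by a sequence of *epochs*, each of which is a fresh run of $\mathrm{Serve}(\theta)$.
>
> 1. An epoch *fails* at the first request on which its error would exceed $60C_0\alpha\theta\sigma$ or its number of calls would exceed $60C_0\beta\sigma$. Send that request to the LLM and keep only its output in the cache.
> 2. After a failure with $\theta<\theta_{\max}$, double $\theta$ and start a new epoch at the next request. After a failure with $\theta=\theta_{\max}$, serve the rest of the frame from the cache.
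> 3. If an epoch reaches the end of its frame without failing, set $\theta\leftarrow\max\{\theta/2,\theta_{\min}\}$.

### 4.3 Relation to Existing Techniques

The radius $r_t$ is a variant of the Mettu–Plaxton radius [15]. Replacing a ball by a smaller nearby ball is related to Fotakis's memoryless facility location [16]. The principle that most centers remain stable appears in consistent clustering [12]. The stages resemble the paging phases of [8], [11]. Suspension is a form of follow-the-perturbed-leader [17], for which hazard-rate analyses are known [18].

Two ingredients are specific to this work. The labeling reduces an arbitrary metric to paging with no loss in cache size. In addition, one random variable controls both the eviction and the refilling of a label. By (3), the hazard rate of $X_\ell$ is inversely proportional to the bound $h(\xi_\ell)$ on its refill cost.

## 5 Performance Analysis

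Only the results about Algorithm 2 need the following assumption.

**Assumption 1.** The space has diameter at most $D$, and $\sigma\ge k$ is an integer.

We first record two numerical facts. With $z_0:=\ln(1+\kappa)$,

$$
2\le h(0)\le7\beta,\qquad\psi(z_0)\le6\theta. \tag{4}
$$

For the first, $h(0)\le3\ln M/\ln\alpha$, while $\kappa\ge1$ gives $\beta\ge(\ln2)^2\ln M/\ln\alpha$. For the second, $\alpha\le M$ and $z_0\le2\ln M$ give $\beta\ge\ln M\cdot\ln(1+z_0/\ln M)\ge z_0/2$. Hence $\int_0^{z_0}h\le2z_0+2\beta\le6\beta$.

### 5.1 Bounded Constraint Violation

**Theorem 1.** *Under Assumption 1, Algorithm 2 is $\big(O(\beta/M),\,O(\beta\sigma(1+Y))\big)$-feasible on every request sequence and for every outcome of its random choices.*

*Proof.* An interval $I$ meets $F\le|I|/(\sigma M)+2$ frames. Each epoch is either the last of its frame or is followed by a doubling of $\theta$. These frames contain at most $F$ halvings, and hence at most $F+Y$ doublings. They therefore contain at most $2F+Y$ epochs. Each epoch makes at most $60C_0\beta\sigma+1=O(\beta\sigma)$ calls. □

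### 5.2 Bounded Error

We first analyze $\mathrm{Serve}(\theta)$ on $T\ge1$ requests. Fix any schedule with cache size $k$, called the *comparator*. It may start with $K_0\le k$ arbitrary entries. Suppose it makes $N$ calls and has total error $e$, and define

$$
u:=K_0+N+\frac e\theta+\frac TM\ \ge1. \tag{5}
$$

The first lemma is deterministic. It says that each label stays close to a point that rarely changes.

**Lemma 1.** *There is a point $c_i(\ell)$, called the reference, for each stage $i$ and each label $\ell$ present in it. These points depend only on the requests and the comparator. Writing $d_t:=\rho(p_t,c_i(\ell_t))$ for $t$ in stage $i$, they satisfy the following.*

*(a) Every ball $(x,r)$ held by $\ell$ in stage $i$ has $\rho(x,c_i(\ell))\le2\lambda r$.*

*(b) $\sum_t d_t=O(\theta u)$.*

*(c) The numbers of stages, of created labels, and of pairs $(\ell,i)$ with $c_i(\ell)\ne c_{i+1}(\ell)$ are all $O(u)$.*

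*(d) If $\bar n_i$ is the last value of $n_t$ in paging stage $i$, then $\sum_i(\bar n_i+K/\kappa)=O(u)$, where the sum is over paging stages.*

*Proof.* See Appendix A. □

Let $I_t$ indicate that request $t$ is forwarded to a backup. A *release* occurs when a label ceases to be suspended.

**Lemma 2.** *We have*

$$
\mathbb E\sum_{t:I_t=1}\delta_{\ell_t}=O(\theta u),\qquad
\mathbb E\sum_\ell h(\xi_\ell)\cdot\#\{\text{releases of }\ell\}=O(\beta u).
$$

*Proof.* See Appendix B. □

**Lemma 3.** *A block of label $\ell$ makes at most $h(\xi_\ell)$ calls. Conditional on all priorities, its expected error is at most $m_\ell+2$ times its medoid cost.*

*Proof.* The priorities determine all blocks. Write $m=m_\ell$. Round $j\ge1$ starts only if $m^{j-1}<M$, so there are at most $2+\log_mM\le h(\xi_\ell)$ rounds.

Let $z$ be the medoid of the block. A request $p$ answered by an entry $y$ has error at most $\rho(p,z)+\rho(y,z)$. A request $y$ in round $j$ becomes the entry with probability $m^{-j}$, and then answers at most $m^j+m^{j+1}$ requests. Summing gives the factor $1+(1+m)$. □

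**Theorem 2.** *There is an absolute constant $C_0$ such that, in every metric space and against every comparator, $\mathrm{Serve}(\theta)$ satisfies*

$$
\mathbb E[\mathrm{Err}]\le C_0\,\alpha\theta u,\qquad\mathbb E[\mathrm{Calls}]\le C_0\,\beta u.
$$

*Proof.* Let $R_\ell$ be the total distance from the requests routed to $\ell$ to the reference of $\ell$ at their arrival. Let $J_\ell$ be the number of changes of that reference.

A request routed to its own label contributes $d_t$. Suppose request $t$ is forwarded from $\ell$ to its backup $b$, and let $r,r'$ be their radii at the start of the stage. Separation gives $\lambda(r+r')<\delta_\ell$. By Lemma 1(a), the request contributes at most

$$
d_t+2\lambda r+\delta_\ell+2\lambda r'\le d_t+3\delta_\ell.
$$

Lemmas 1(b) and 2 now give $\mathbb E\sum_\ell R_\ell=O(\theta u)$.

Forwarding is possible only if $\ell_t$ has the active color. In that case $I_t$ depends only on priorities of that color, while $b$ has the other color. Thus $I_t$ and $m_b$ are independent. Since $\ell_t$ and $d_t$ are deterministic,

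$$
\mathbb E\sum_\ell(m_\ell+2)R_\ell\le(2\alpha+3)\Big(2\sum_td_t+3\,\mathbb E\sum_{t:I_t=1}\delta_{\ell_t}\Big)=O(\alpha\theta u). \tag{6}
$$

The medoid cost of a list is at most twice its total distance to any point $c$, as one sees by choosing the request nearest to $c$. Also, every block has medoid cost at most $\theta$. The medoid costs of the blocks of $\ell$ therefore sum to at most $2R_\ell+\theta J_\ell$. As $J_\ell$ is deterministic, the error bound follows from Lemma 3, (6), and Lemma 1(c).

For the calls, we classify blocks by why they start.

- After a creation: there are $O(u)$ such blocks.
- By the size rule: there are at most $T/M$ such blocks.
- By the medoid rule: the preceding block, extended by the new request, either spans a reference change or contributes more than $\theta/2$ to $R_\ell$. Each request lies in at most two extended blocks, and each change in at most one. So there are at most $\sum_\ell(J_\ell+4R_\ell/\theta)$ such blocks, which is $O(u)$ in expectation.

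Each of these blocks makes at most $h(0)\le7\beta$ calls. Blocks that follow a release make $O(\beta u)$ calls in expectation, by Lemmas 2 and 3. Each stage adds at most one further call at its end. □

**Theorem 3.** *Under Assumption 1, on every request sequence, Algorithm 2 satisfies*

$$
\mathbb E[\mathrm{Err}]=O(\alpha)\cdot\big(\mathrm{OPT}+\eta(T+\sigma M)\big).
$$

*Proof.* Let $F=\lceil T/(\sigma M)\rceil$ be the number of frames. Let $W$ be the sum of $\theta$ over all epochs, and let $W_{\rm f}$ be the sum over failed epochs.

Every epoch has error $O(\alpha\theta\sigma)$. This includes the rest of the frame after a failure at $\theta_{\max}$, because $DM\le\theta_{\max}$. Hence $\mathrm{Err}=O(\alpha\sigma W)$.

A failure raises $\theta$ by at most $\theta$. Any other epoch lowers it by at least $(\theta-\theta_{\min})/2$. The total change is nonnegative, so

$$
W\le3W_{\rm f}+F\theta_{\min}. \tag{7}
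$$

Fix an optimal solution of **P1**, and let $e_f$ be its error in frame $f$. The failed epochs of this frame have distinct values of $\theta$, each a power of two times $\theta_{\min}$. Those with $\theta\sigma<e_f$ therefore contribute at most $2e_f/\sigma$ to $W_{\rm f}$.

Now condition on the history before an epoch with $\theta\sigma\ge e_f$. Apply Theorem 2 to the rest of the frame, with the optimal solution as comparator. Then $u\le k+2\sigma+\sigma+\sigma\le5\sigma$. By Markov's inequality, each of the two limits is exceeded with probability at most $1/12$. Thus

$$
\mathbb E[W_{\rm f}]\le2\,\mathrm{OPT}/\sigma+\mathbb E[W]/6.
$$

With (7), this gives $\mathbb E[W]\le12\,\mathrm{OPT}/\sigma+2F\eta M$. Finally, $F\sigma M\le T+\sigma M$. □

*Remark.* The call rate does not depend on $\eta$. Making the additive error smaller increases only the burst size, and only logarithmically.

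### 5.3 Matching Lower Bound

**Theorem 4.** *There are absolute constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, $K/2\le k\le K$, $\sigma\ge10K$, and $2\le\alpha\le M$. There is a finite set $\mathcal X\subset\mathbb R$ such that, for infinitely many $T$, every randomized online algorithm with cache size $K$ has a sequence of length $T$ on which*

$$
\mathbb E[\mathrm{Calls}]>\frac{c\beta T}{M}\qquad\text{or}\qquad\mathbb E[\mathrm{Err}]\ge\alpha\,\mathrm{OPT}+\frac{c\beta T}{M}.
$$

*Proof.* See Appendix C. □

Call an overhead $b$ *achievable for ratio $\alpha$* if the following holds for every bounded metric space and every $\eta>0$. Some online algorithm is $(b/M,\sigma')$-feasible for a finite $\sigma'$ independent of $T$, and satisfies $\mathbb E[\mathrm{Err}]\le\alpha\,\mathrm{OPT}+\eta T+o(T)$ uniformly over sequences.

**Corollary 1.** *There is an absolute constant $\alpha_0$ such that, under the conditions of Theorem 4 and for $\alpha\ge\alpha_0$, the infimum of the overheads achievable for ratio $\alpha$ is $\Theta(\beta)$.*

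*Proof.* Let $C\ge1$ be the constant hidden in Theorem 3, and take $\alpha_0=2C$. Run Algorithm 2 with parameter $\alpha/C$ and a sufficiently small tolerance. This changes (1) by at most a constant factor. The lower bound is Theorem 4 with $\eta<c\beta/M$. □

We next consider the priced objective $\mathrm{Err}+C_r\cdot\mathrm{Calls}$ of [2], where $C_r>0$. Both the online algorithm and the offline optimum start with an empty cache of size $K$. The horizon $T$ is known, and the ratio has no additive constant.

**Corollary 2.** *For all sufficiently large $T$ and $1\le K\le\sqrt T$, the optimal randomized competitive ratio for the priced objective, in the worst case over metric spaces, is*

$$
\Theta\left(\ln T\cdot\ln\Big(1+\frac{\ln(K+1)}{\ln\ln T}\Big)\right).
$$

*The lower bound holds on the real line.*

*Proof.* Rescale so that $C_r=1$. Apply Theorem 2 with $k=K$, $M=T$, $\alpha=\sqrt{\ln T}$, and $\theta=\beta/\alpha$. Then $\beta$ has the stated order and $\alpha=O(\beta)$. Since $K_0=0$ and $N\ge1$, we have $u\le2N+\alpha e/\beta$. The expected cost is therefore $O(\beta u)=O(\beta N+\alpha e)=O(\beta)(N+e)$. The lower bound is proved at the end of Appendix C. □

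### 5.4 Further Discussion

For a sufficiently large constant error ratio and $k=K$, the optimal overhead is $\Theta(\log M\cdot\log\log(2+\min\{K,M\}))$. It stops growing with the cache size once $K$ exceeds $M$. Giving the online server twice the benchmark's cache removes the doubly logarithmic factor and leaves $\Theta(\log M)$.

The upper bound also covers unknown call costs in an interval $[G_0,G_1]$, as in [1]. Converting between energy and call counts multiplies the overhead by $O(G_1/G_0)$, and no cost estimate is needed.

Our benchmark has bounded bursts. If it is limited only to $T/M$ calls in total, with $T\ge kM$ known, we can take $\sigma=\lceil T/M\rceil$. The overhead in total calls is then $O(\beta(1+Y))$. We do not claim that this extra factor is optimal.

The absolute constants in our proofs are large, and we report no experiments. Besides its $K$ outputs, Algorithm 2 keeps the embeddings of the current frame. The lower bounds allow unlimited memory for embeddings. As in [1], prompt distance stands in for answer quality.

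## 6 Conclusion

We have determined, up to constants, the budget overhead of online similarity caching without prefetching, against a clairvoyant benchmark with bounded bursts and a comparable cache. The overhead is independent of the horizon and the embedding dimension. Its doubly logarithmic factor comes from the interaction between choosing what to evict and replacing it through arriving requests. Natural next steps are to obtain practical constants and to treat answer errors that are observed only when the LLM is called.

## Appendix A: Proof of Lemma 1

Renewed balls are regarded as the initial balls of the next stage.

### A.1 Geometry of the Labels

Consider a stage whose initial balls are pairwise separated.

Suppose a triggering ball $(p_t,r_t)$ conflicts with a current ball $(x,r)$. If $r\le\lambda r_t$, then $\rho(p_t,x)+r\le(3\lambda+1)\lambda r_t\le\Lambda r_t$, so the request would not have triggered. Hence

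$$
r_t<r/\lambda,\qquad\rho(p_t,x)\le(\lambda+2)r. \tag{8}
$$

Summing a geometric series shows the following. If a label holds $(x,r)$, and holds $(x',r')$ then or later in the stage, then

$$
\rho(x,x')+2r'\le2\lambda r. \tag{9}
$$

**Separation property.** *Once two labels are both present in the stage, every ball that one holds from then on is separated from every ball that the other holds from then on.*

We use induction over updates. A new label is separated from all current balls by construction. Now let a triggering ball $(p_t,r_t)$ conflict with the current ball $(x,r)$ of $\ell$. Let $(x',r')$ be any ball that another label $\ell'$ has held while both labels were present. By induction, $(x,r)$ and $(x',r')$ are separated. Suppose $(p_t,r_t)$ also conflicts with $(x',r')$.

- If $r'\le4r_t$, then $\rho(p_t,x')\le6\lambda r_t$. By (9), the current ball $(x'',r'')$ of $\ell'$ has $\rho(p_t,x'')+r''\le14\lambda r_t\le\Lambda r_t$. This contradicts the trigger.
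- If $r'>4r_t$, then (8) gives $\min\{r,r'\}>4r_t$. Hence $\rho(x,x')\le\lambda(r+r'+4r_t)<\lambda(r+r'+\min\{r,r'\})$. This contradicts separation.

This proves the property. It also shows that a triggering ball conflicts with at most one label.

Every stage does start with separated balls. For a paging stage, this follows from the property in the preceding growth stage. For two renewed labels with $R=\rho(x_\ell,x_{\ell'})$, the new centers are at least $3R/4$ apart and both radii are at most $R/(5\lambda)$. They are separated because $3R/4>3R/5$.

### A.2 References

Let $y_t$ be the point with which the comparator serves request $t$, where $y_t=p_t$ on a call. Put $e_t=\rho(p_t,y_t)$.

We give each certified ball $(x,r)$ a fixed *support*. If its certificate contains a step $t$ with $e_t\le r$, the support is $y_t$ for the first such step. Otherwise the support is $x$, and the comparator has error at least $\theta$ on the certificate. In both cases, the support is within $2r$ of $x$. Separated balls have distinct supports and disjoint certificates.

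Define $c_i(\ell)$ as the support of the last ball of $\ell$ in stage $i$. Part (a) follows from (9).

The *window* of stage $i$ consists of stages $i-2$, $i-1$, and $i$, where these exist. Let $v_i$ be the comparator's number of calls in the window plus its error there divided by $\theta$. Then $\sum_iv_i\le3u$.

Consider the initial balls of stage $i$, its final balls, and the balls renewed at its end, if any. These are three families, each pairwise separated, and all their certificates lie in the window. Let $P_i$ consist of their supports and of all $y_t$ in the window. Put

$$
q_i:=|P_i|-\#\{\text{initial labels of stage }i\}.
$$

Each $y_t$ in the window was either cached at its start or requested on a call in it. Within each family, every other support accounts for error at least $\theta$ on its own certificate. Therefore

$$
|P_i|\le k+3v_i,\qquad|P_1|\le K_0+3v_1. \tag{10}
$$

Final supports are distinct, so stage $i$ creates at most $q_i$ labels.

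Call an initial label *stable* if its initial and final supports coincide. By the separation property, the final support of an unstable label differs from every initial support. Hence at most $q_i$ labels are unstable. If $G$ is the set of references of stable labels, then

$$
|P_i\setminus G|\le2q_i. \tag{11}
$$

### A.3 Distance to the References

We show that

$$
\sum_{t\text{ in stage }i}d_t=O\Big(\theta q_i+\sum_{t\text{ in stage }i}e_t\Big). \tag{12}
$$

Let $(x,r)$ be the ball of $\ell_t$ after the update at time $t$, and let $x'$ be the current center of any other label. Since $x$ is the nearest center, $\lambda r<\rho(x,x')\le2\rho(p_t,x')$. Part (a) gives

$$
d_t\le\rho(p_t,x)+2\lambda r\le5\rho(p_t,x'). \tag{13}
$$

After the update, some label has a ball $(x'',r'')$ with $\rho(p_t,x'')+r''\le\Lambda r_t$. Using part (a) if that label is $\ell_t$, and (13) otherwise, we obtain

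$$
d_t\le Ar_t,\qquad A:=2\lambda\Lambda. \tag{14}
$$

Next, consider a stable label with reference $a$ and initial radius $r_0$. Its center stays within $2r_0$ of $a$. Before its first replacement, this holds by the definition of a support. Afterwards its radius is below $r_0/\lambda$, and part (a) applies. Moreover, separation of the initial balls gives $\rho(a,b)\ge(\lambda-2)r_0$ for every other $b\in G$. Either this label is $\ell_t$, so that $d_t=\rho(p_t,a)$, or (13) applies to it. In both cases,

$$
d_t\le5\rho(p_t,a)+\frac{10\,\rho(a,b)}{\lambda-2}\qquad\text{for all distinct }a,b\in G. \tag{15}
$$

Order $P_i\setminus G$ by farthest-first traversal [19], starting from $G$. Let $\Delta(b)$ be the distance from $b$ to the union of $G$ and the earlier points, with the distance to an empty set being infinite. Set $\Delta=\infty$ on $G$. This order has two properties.

- For $s>0$, every point of $P_i$ is within $s$ of the set $\mathcal N_s:=\{b:\Delta(b)>s\}$.
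- Distinct points $a,b$, not both in $G$, satisfy $\min\{\Delta(a),\Delta(b)\}\le\rho(a,b)$.

For a request with $d_t>0$, let $s$ be the integer power of two with $5As\le d_t<10As$. If $e_t>s$, then $d_t\le10Ae_t$, which (12) allows.

Otherwise, choose $a,a'\in\mathcal N_s$ within $s$ of $y_t$ and $c_i(\ell_t)$, respectively. Then

$$
\rho(p_t,a)\le2s,\qquad0<\rho(a,a')\le11As.
$$

We *charge* the request to the pair $(a,s)$ and call $a'$ a *partner* of this pair.

*Each pair receives a total of at most $2A\theta$.* The requests charged to $(a,s)$ are within $4s$ of one another. The $j$th of them therefore has $r_t\le\max\{4s,\theta/j\}$. By (14), $r_t\ge5s$, so $j\le\theta/(5s)$. Each of these requests has $d_t<10As$.

*Only $O(q_i)$ pairs are charged.* If $(a,s)$ is charged and $a\in G$, then no other point of $G$ is within $22As$ of $a$. Otherwise (15) would give $d_t\le10s+220As/98<5As$. Consequently, for every charged pair $(a,s)$,

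$$
b\in P_i,\quad0<\rho(a,b)\le22As\quad\Longrightarrow\quad\min\{\Delta(a),\Delta(b)\}\le22As. \tag{16}
$$

Call a pair $(b,s)$ *critical* if $s<\Delta(b)\le22As$. Each point outside $G$ belongs to $O(1)$ critical pairs, and points of $G$ belong to none. By (11), there are $O(q_i)$ critical pairs.

A charged pair $(a,s)$ that is not critical has $\Delta(a)>22As$. Fix a partner $a'$ for it. By (16), $(a',s)$ is critical. Two distinct noncritical charged pairs $(a,s)$ and $(b,s)$ cannot share a partner, because then $\rho(a,b)\le22As$, contradicting (16). So the number of charged pairs is at most twice the number of critical pairs. This proves (12).

### A.4 Summing over Stages

Let $i$ be a paging stage. Its $K+\bar n_i$ final labels have distinct supports, and it starts with $K+1$ labels. By (10),

$$
\bar n_i\le3v_i,\qquad q_i\le3v_i,\qquad1\le K-k+1\le3v_i. \tag{17}
$$

In particular, there are $O(u)$ stages.

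Suppose the stage ends. Fewer than $2\bar n_i$ old labels are then light, and at most $q_i$ are unstable. Consider a stable old label $\ell$ that is not light, and write $\delta=\delta_\ell$. More than $10\lambda\theta/\delta$ requests had this label. Its initial radius is below $\delta/\lambda$, so its reference is within $2\delta/\lambda$ of $x_\ell$.

Those of its requests with $d_t\le\delta/(10\lambda)$ lie within $\delta/8$ of $x_\ell$ and within $\delta/(5\lambda)$ of one another. If there are at least $5\lambda\theta/\delta$ of them, the label is renewable. Otherwise its remaining requests contribute more than $\theta/2$ to $\sum_td_t$.

By (12) and (17), only $O(v_i)$ old labels are therefore not renewable. The next growth stage starts with at least $K-O(v_i)$ labels, and (10) gives $q_{i+1}=O(v_i+v_{i+1})$. Together with $q_1\le K_0+3v_1$, this yields

$$
\sum_iq_i=O(u).
$$

Part (b) now follows from (12), and the number of created labels is $O(u)$.

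A reference can change between stages $i$ and $i+1$ only if the label is unstable in one of them, or if stage $i$ is a paging stage and the label's renewed support differs from its initial support in stage $i$. In the latter case, both supports lie in the open ball of radius $\delta_\ell/2$ around $x_\ell$. These open balls are disjoint for different labels. Each such label thus uses its own point of $P_i$ outside the initial supports, so there are at most $q_i$ of them. The number of changes is at most $3\sum_iq_i$, which completes part (c).

For part (d), note that $K/\kappa\le(K-k+1)+K/M$. By (17), it remains to sum $K/M$ over paging stages. In a completed stage of length $T_i$, every old label that is not light had a request, so $K\le T_i+2\bar n_i$. At most one paging stage is incomplete. If it exists, then $K$ is less than the number of created labels, which is $O(u)$. The sum is therefore $T/M+O(u)=O(u)$. □

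## Appendix B: Proof of Lemma 2

Within a paging stage, the weights and $n_t$ never decrease. The stage therefore has at most two maximal *runs* of requests with a fixed active color. Fix a run. Let $\mathcal A$ be the set of old labels of its color, so that $|\mathcal A|\le K$. Let $\bar n$ be the last value of $n_t$ in the run.

Give each $\ell\in\mathcal A$ the score $X_\ell+10\lambda\theta-w_\ell$, and let $\Phi$ be the sum of the $n$ largest scores. Start with $n=0$. We process each request in two steps. First, raise $n$ to $n_t$. Second, if $\ell_t\in\mathcal A$, lower its score by $\delta_{\ell_t}$. Let $\phi_t\ge0$ be the decrease of $\Phi$ in the second step.

Raising $n$ from $j-1$ to $j$ adds at most $10\lambda\theta$ plus the $j$th largest $X_\ell$. At the end of the run, at least $\bar n$ labels of $\mathcal A$ are light, so $\Phi\ge0$. Hence

$$
\sum_t\phi_t\le\bar n\big(10\lambda\theta+\psi(z_0)\big)+\sum_{\ell\in\mathcal A}\big(X_\ell-\psi(z_0)\big)_+.
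$$

By (4), $\mathbb E(X_\ell-\psi(z_0))_+=\int_{z_0}^\infty\psi'(z)e^{-z}dz\le7\theta/\kappa$. Therefore

$$
\mathbb E\sum_t\phi_t=O\big(\theta(\bar n+K/\kappa)\big). \tag{18}
$$

Consider a request with $\ell:=\ell_t\in\mathcal A$, and put $\delta=\delta_\ell$. If $|\mathcal A|=n_t$, then $\phi_t=\delta$ and no label is released.

Otherwise, condition on the other priorities. Apart from ties, which have probability zero, there is a number $y$ such that $\ell$ has one of the $n_t$ largest scores before the second step exactly when $X_\ell>y$. It is suspended after that step exactly when $X_\ell>y+\delta$. Moreover,

$$
\phi_t=\int_y^{y+\delta}\mathbb 1\{X_\ell>x\}\,dx.
$$

In both cases $I_t\delta\le\phi_t$. The first claim follows from (18) and Lemma 1(d).

Within the run, request $t$ can release only $\ell$, and only if $y<X_\ell\le y+\delta$. Substituting $x=\psi(z)$ and using (3), we get, conditional on the other priorities,

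$$
\begin{aligned}
\mathbb E\big[h(\xi_\ell)\,\mathbb 1\{y<X_\ell\le y+\delta\}\big]
&=\int_{\{z\ge0:\ y<\psi(z)\le y+\delta\}}h(z)e^{-z}\,dz\\
&\le\frac\beta\theta\int_y^{y+\delta}\Pr[X_\ell>x]\,dx=\frac\beta\theta\,\mathbb E[\phi_t].
\end{aligned}
$$

When the run ends, at most $\bar n$ further labels are released, each with $h(\xi_\ell)\le7\beta$. Summing over runs with (18) and Lemma 1(d) proves the second claim. □

## Appendix C: Proof of Theorem 4

The construction combines random nested sets, in the spirit of paging lower bounds [8], with converging requests, as used for facility location [9], [10]. The speed of convergence depends on the size of the current set.

**Parameters.** Define

$$
n:=\max\{K-k+1,\lceil KM^{-1/4}\rceil\},\qquad L:=K+n,\qquad n_0:=L-k.
$$

Then $n\le K$ and $n\le n_0<2n$. Let $J:=\max\{1,\lfloor\log_2(L/n_0)\rfloor\}$, and let $s_j:=\min\{2^jn_0,L\}$ for $0\le j\le J$. For $j\ge1$,

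$$
s_j/4\le s_j-s_{j-1}\le2^jn. \tag{19}
$$

The upper bound follows from $s_j\le2s_{j-1}$. For the lower bound, either $s_j=2s_{j-1}$, or $J=1$ and $s_1-s_0=k\ge L/4$. Finally, set

$$
m_j:=2^j\lceil64\alpha\rceil,\qquad h_j:=1+\Big\lfloor\frac{\ln M}{2\ln m_j}\Big\rfloor,\qquad S:=\sum_{j=1}^Jh_j.
$$

Since $K/n\ge\kappa^{1/4}/2$, we have $L/n_0\ge\kappa^{1/4}/4$. As $J\ge1$, this gives $J=\Omega(\ln(1+\kappa))$. Also, $\ln m_j\le j+8\ln\alpha$. Therefore

$$
S\ge\frac{\ln M}2\sum_{j=1}^J\frac1{j+8\ln\alpha}\ge\frac{\ln M}2\ln\Big(1+\frac J{10\ln\alpha}\Big)=\Omega(\beta). \tag{20}
$$

On the other hand, $L\le2nM^{1/4}$ gives $J=O(\ln M)$ and $S=O(\ln^2M)$.

**Requests.** There are $L$ clusters on the line. Cluster $i$ consists of the *base point* $3i$ and the points $3i+m_j^{-l}$ for $1\le j\le J$ and $1\le l\le h_j$. Different clusters are at distance at least 2.

A *$j$-descent* on cluster $i$ has levels $l=1,\ldots,h_j$. Level $l$ consists of $2m_j^{l-1}$ requests for the point $3i+m_j^{-l}$. A descent has at most $4\sqrt M$ requests.

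The sequence consists of $P$ independent phases. Each phase draws a uniformly random chain $U_J\supset\cdots\supset U_0$ of sets of clusters with $|U_j|=s_j$, and proceeds as follows.

1. Request every base point once.
2. For $j=J,\ldots,1$, perform step $j$. First make $h_j$ *sweeps*, each requesting every base point outside $U_j$. Then make a $j$-descent on each cluster in $U_j\setminus U_{j-1}$.
3. Repeat a base point outside $U_0$ until the phase has $4nM$ requests.

Clusters are always visited in increasing order. Items 1 and 2 use at most $L(1+S+4\sqrt M)$ requests, which is at most $4nM$ when $M\ge M_0$. Thus $T=4nMP$.

**The benchmark.** In item 1, it arranges to hold the $k$ base points outside $U_0$. It calls the LLM only for base points in the current or the previous set $U_0$. This takes at most $2n_0\le4n$ calls, except in the first phase, which takes $L\le2K$ calls. It makes no other calls. An interval $I$ meets at most $|I|/(4nM)+2$ phases, so the schedule is $(1/M,10K)$-feasible.

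Its only errors occur in descents, and a $j$-descent costs $2h_j/m_j$. By (19), every sequence in the construction satisfies

$$
\mathrm{OPT}\le\frac{PnS}{32\alpha}. \tag{21}
$$

**The online algorithm.** Fix a deterministic algorithm, and call $\mathrm{Calls}+\mathrm{Err}$ its cost. A cluster is *empty* if it contains no cached point. At least $n$ clusters are empty at all times. Because there is no prefetching, an empty cluster stays empty until it is requested.

A $j$-descent on a cluster that is empty at its start costs at least $h_j$. The first level costs at least 1. At the start of level $l\ge2$, every cached point is at distance at least $m_j^{-(l-1)}/2$ from the requested point. That level therefore contains a call or incurs error at least 1.

Condition on the history through the sweeps of step $j$, and on $U_j$. There are two cases.

- *Fewer than $n/2$ clusters of $U_j$ are empty.* No cluster of $U_j$ is requested during these sweeps, so the same was true throughout them. Each sweep thus began with more than $n/2$ empty clusters outside $U_j$, and each of those cost at least 1. The sweeps cost at least $nh_j/2$.
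- *At least $n/2$ clusters of $U_j$ are empty.* The set $U_{j-1}$ is still a uniform subset of $U_j$ of size $s_{j-1}$. By (19), each empty cluster of $U_j$ receives a $j$-descent with probability at least $1/4$. The descents cost at least $nh_j/8$ in expectation.

Summing over steps and phases gives

$$
\mathbb E[\mathrm{Calls}+\mathrm{Err}]\ge\frac{PnS}8=\frac{TS}{32M}. \tag{22}
$$

By averaging, (22) also holds for randomized algorithms.

Using (20), choose $c$ so that $c\beta\le S/128$. Suppose the expected number of calls is at most $c\beta T/M$ on every sequence. Then (21) and (22) give

$$
\mathbb E[\mathrm{Err}-\alpha\,\mathrm{OPT}]\ge\frac{TS}{64M}\ge\frac{c\beta T}M.
$$

Some fixed sequence attains this bound. Since $P$ is arbitrary, Theorem 4 follows. □

**Lower bound in Corollary 2.** Use the same construction with $k=K$, $M=\lfloor\sqrt T/8\rfloor$, $\alpha=\ln^2T$, and $P=\lceil K/n\rceil$. Its length is $4nMP\le8MK\le T$. Pad it to length $T$ with a base point that the benchmark holds.

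Since $S=O(\alpha)$ and $K\le nP$, the benchmark's priced cost is at most

$$
2K+4nP+\frac{PnS}{32\alpha}=O(nP).
$$

By (22), every randomized online algorithm has ratio $\Omega(S)$ on some sequence. For $K\le\sqrt T$, we have $\ln(1+\min\{K,M\})=\Theta(\ln(K+1))$, so (20) gives the stated order. □
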